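\documentclass{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,enumerate,cite}
\newtheorem{mydef}{Definition}
\newtheorem{mythm}{Theorem}
\newtheorem{myprob}{Problem}
\newtheorem{mylem}{Lemma}
\newtheorem{mypro}{Proposition}
\theoremstyle{definition}
\newtheorem{myexm}{Example}
\newtheorem{remark}{Remark}
\newcommand{\UR}{U\!R}
\newcommand{\NX}{N\!X}
\newcommand{\Cost}{\mathtt{Cost}}
\newcommand{\act}{\mathrm{act}}
\newcommand{\Win}{\mathrm{Win}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\ev}[1]{\mathsf{#1}}

\title{Matching Doubly Exponential Bounds for Infinite-Step Opacity Control, and Optimal Supervisors for Non-Vanishing Costs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study supervisory control for infinite-step opacity of a discrete-event system with $n$ states, where the intruder knows the supervisor and observes the same events. Xie, Yin and Li solved the qualitative problem over an information-state space of size $2^{n+2^{n^2}}$. They also solved a quantitative version when the cost of revealing a secret vanishes after a finite delay. We strengthen both results. For any fixed event set, we compute a maximally permissive supervisor in time $2^{O(2^n/\sqrt n)}$. For a suitable fixed event set with one controllable event, this is optimal up to the constant in the exponent. The matching lower bound is unconditional, and it holds both for the time to decide solvability and for the size of any enforcing supervisor. We then solve the quantitative problem for every non-increasing cost function with non-negative integer values, whether or not it vanishes. In particular, the worst-case number of secret visits that are ever revealed can be minimized. Deciding qualitative solvability and deciding whether the optimal cost is finite are both 2-EXPTIME-complete.
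\end{abstract}

\begin{IEEEkeywords}
Opacity, Supervisory Control, Discrete Event Systems, Optimal Control, Computational Complexity.
\end{IEEEkeywords}

\section{Introduction}
\IEEEPARstart{A}{n} intruder that records the output of a system can use later observations to learn about earlier states. \emph{Infinite-step opacity} asks that no amount of such hindsight ever proves that the system was in a secret state at a given instant \cite{SHver}. Its verification for discrete-event systems (DES) is well understood: the problem is PSPACE-complete and has single-exponential algorithms \cite{SHver,YLtwo,BM}.

When the property fails, a supervisor may restore it by disabling events. Saboori and Hadjicostis \cite{SHsup} treated the case where all controllable events are observable. Xie, Yin and Li \cite{XYL} removed this assumption. Their Theorem~2 gives a maximally permissive supervisor whose information-states lie in $2^X\times 2^{2^{X\times X}}$, where $X$ is the state set of the plant. They also formulated a quantitative problem, in which a secret visit revealed after a delay $k$ costs $c(k)$ for a non-increasing integer function $c$. Their Theorem~4 solves it when $c$ reaches zero after finitely many steps.

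Two questions are left by these results. The first is how much of the doubly exponential information-state is needed. The second concerns secrets that never lose all their value. The simplest case is $c\equiv1$, which counts the revealed visits. A single observation may then reveal arbitrarily many old visits, so no finite window of the past determines the cost.

In this paper, we answer both questions in the model of \cite{XYL}. With $n=|X|$, the contributions are as follows.
\begin{itemize}
\item For a fixed event set, we solve the qualitative problem in time $2^{O(2^n/\sqrt n)}$, by a supervisor with that many states (Theorem~\ref{thm:qual}).
\item We solve the quantitative problem for every non-increasing $c:\mathbb N\to\mathbb N$ in doubly exponential time. Whenever the optimal cost is finite, it is attained by a finite-state supervisor that is maximally permissive among the optimal ones (Theorem~\ref{thm:quant}).
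\item For a suitable fixed event set with one controllable event, we prove that both solvability questions are 2-EXPTIME-complete. We also prove lower bounds of $2^{\Omega(2^n/\sqrt n)}$ on the running time, on the size of an enforcing supervisor, and on the delay $K$ beyond which enforceability of $K$-step opacity implies that of infinite-step opacity (Theorem~\ref{thm:lower}). All three match Theorem~\ref{thm:qual}.
\end{itemize}

Several other works are related to ours. The recent overview \cite{Yin26} describes infinite-step enforcement in terms of tracking all configurations of delayed estimates, as is done in \cite{XYL} and, for dynamic masks, in \cite{YLmask}. A doubly exponential algorithm for current-state opacity under incomparable observations is given in \cite{Cui}. Lower bounds are known for games with a current-state opacity condition \cite{MPB} and, under complexity hypotheses, for the running time of verification \cite{BMO}. We know of no earlier doubly exponential lower bound for the problem of \cite{XYL}, and of no solution for non-vanishing costs.

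We use a number of existing ideas. Following only the non-secret part of an estimate comes from the verification algorithm of Balun and Masopust \cite{BM}. Keeping only minimal sets is the antichain method \cite{DDHR}, and bipartite transition systems are due to Yin and Lafortune \cite{YLuni}. Boja\'nczyk \cite{Boj} and Bertrand et al.\ \cite{BDGGG} solve boundedness games by passing to an $\omega$-regular condition and using finite-memory determinacy. We follow that plan, and order merging runs by age as in \cite{EKRS}. Encoding alternating computations with binary cell addresses is classical \cite{VS}. What makes our lower bound tight is a comparison of $m$-bit addresses that uses only $m+O(1)$ plant states.

Section~\ref{sec:pre} fixes notation and Section~\ref{sec:prob} states the two problems. Section~\ref{sec:alibi} describes the information to be tracked. Sections~\ref{sec:qual} and~\ref{sec:quant} solve the qualitative and quantitative problems. Section~\ref{sec:lower} proves the lower bounds, and Section~\ref{sec:con} concludes.

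\section{Preliminary}\label{sec:pre}
\subsection{System Model}
A plant is a deterministic automaton $G=(X,\Sigma,\delta,x_0)$ with a partial transition function, $n$ states and generated language $\cL(G)$. We abbreviate $\delta(x_0,s)$ to $\delta(s)$. The events are split into observable and unobservable ones, $\Sigma=\Sigma_o\dot\cup\Sigma_{uo}$, and independently into controllable and uncontrollable ones, $\Sigma=\Sigma_c\dot\cup\Sigma_{uc}$. The projection $P$ erases unobservable events.

The set of control decisions is $\Gamma=\{\gamma:\Sigma_{uc}\subseteq\gamma\subseteq\Sigma\}$, and a supervisor is a map $S:P(\cL(G))\to\Gamma$. The closed-loop language $\cL(S/G)$ consists of the strings of $\cL(G)$ all of whose prefixes $s\sigma$ satisfy $\sigma\in S(P(s))$. A supervisor \emph{with $k$ states} is one computed by a $k$-state deterministic automaton over $\Sigma_o$ whose states are labeled by decisions.

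For $A\subseteq X$, $\gamma\in\Gamma$ and $\sigma\in\gamma\cap\Sigma_o$, put
\begin{align*}
\UR_\gamma(A)&=\{\delta(x,s):x\in A,\ s\in(\gamma\cap\Sigma_{uo})^*\},\\
\NX_\sigma(A)&=\{\delta(x,\sigma):x\in A\},\\
f_{\gamma,\sigma}(A)&=\NX_\sigma(\UR_\gamma(A)).
\end{align*}
Such an event $\sigma$ is \emph{feasible} for $(A,\gamma)$ if $f_{\gamma,\sigma}(A)\ne\emptyset$. Throughout, $\mathbb N$ includes $0$, and
\[
W_m=\binom{m}{\lfloor m/2\rfloor}=\Theta(2^m/\sqrt m).
\]

\subsection{Secret and Intruder}
The secret is a set $X_S\subseteq X$. The intruder knows $G$ and $S$ and observes $\Sigma_o$. For $\alpha\in P(\cL(S/G))$, let $\alpha_i$ be its prefix of length $i$. The delayed estimate of instant $i\le|\alpha|$ is
\[
\hat X(\alpha_i\mid\alpha)=\left\{\delta(s):
\begin{gathered}ss'\in\cL(S/G),\\ P(s)=\alpha_i,\ P(ss')=\alpha\end{gathered}\right\}.
\]
Instant $i$ is \emph{revealed} by $\alpha$ if this set is contained in $X_S$. It is then revealed by all extensions of $\alpha$ as well. Its \emph{delay} $d_i(\alpha)$ is the least $k$ such that $\alpha_{i+k}$ reveals it.

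\begin{mydef}
The system $S/G$ is infinite-step opaque if no observation reveals an instant. It is $K$-step opaque if no observation reveals an instant with delay at most $K$.
\end{mydef}
We call a property \emph{enforceable} if $S/G$ has it for some $S$.

\section{Qualitative and Quantitative Control Problems}\label{sec:prob}
Both problems are taken from \cite{XYL}. A supervisor is \emph{maximally permissive} in a class if no member of the class has a strictly larger closed-loop language.

\begin{myprob}\label{p1}
Decide whether infinite-step opacity is enforceable. If so, construct a supervisor that is maximally permissive among those that enforce it.
\end{myprob}

A \emph{cost function} is a non-increasing map $c:\mathbb N\to\mathbb N$. There are then $H$ and $c_\infty$ such that $c(k)=c_\infty$ for all $k\ge H$. As an input, $c$ is given by $H$ in binary and by a table or Boolean circuit for $c(0),\dots,c(H)$. Define
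\begin{align*}
\Cost(\alpha)&=\sum_{i\text{ revealed by }\alpha}c(d_i(\alpha)),\\
\Cost(S/G)&=\sup\{\Cost(\alpha):\alpha\in P(\cL(S/G))\}.
\end{align*}

\begin{myprob}\label{p2}
Decide whether some supervisor has finite cost. If so, compute the least cost and a supervisor that is maximally permissive among those that attain it.
\end{myprob}

The algorithm of \cite{XYL} requires $c_\infty=0$. The next example shows what changes otherwise.

\begin{myexm}\label{ex:1}
Let $X=\{0,1,2\}$, $x_0=0$, $X_S=\{0\}$, $\Sigma_o=\{o_1,o_2\}$ and $\Sigma_c=\emptyset$, with transitions
\[
0\xrightarrow{o_1}0,\quad 0\xrightarrow{u}1,\quad 1\xrightarrow{o_1}1,\quad 0\xrightarrow{o_2}2 .
\]
The observation $o_1^k$ reveals nothing. The observation $o_1^ko_2$ reveals the instants $0,\dots,k$, at cost $c(1)+\dots+c(k+1)$. If $c_\infty>0$, the worst-case cost is infinite, although each run has at most one moment at which anything is revealed.
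\end{myexm}

\section{Alibi Sets and Their Flow}\label{sec:alibi}
Fix $S$ and $\alpha=\sigma_1\cdots\sigma_t\in P(\cL(S/G))$. Write $\gamma_j=S(\alpha_j)$ and $f_j=f_{\gamma_j,\sigma_{j+1}}$, and define
\begin{equation}\label{eq:alibi}
\begin{aligned}
C_0&=\{x_0\}, & C_{j+1}&=f_j(C_j),\\
A_{i,i}&=\UR_{\gamma_i}(C_i)\setminus X_S, & A_{i,j+1}&=f_j(A_{i,j}).
\end{aligned}
\end{equation}
We call $A_{i,j}$ the \emph{alibi set} of instant $i$ at time $j\ge i$. It records where the plant can be if it was in a non-secret state at instant $i$.

\begin{mypro}\label{pro:alibi}
For $0\le i\le j\le t$:
\begin{enumerate}[(i)]
\item $\UR_{\gamma_j}(C_j)=\{\delta(s):s\in\cL(S/G),\ P(s)=\alpha_j\}$, and $\alpha_j\sigma\in P(\cL(S/G))$ iff $\sigma$ is feasible for $(C_j,\gamma_j)$;
\item instant $i$ is revealed by $\alpha_j$ iff $A_{i,j}=\emptyset$.
\end{enumerate}
\end{mypro}
\begin{proof}
The decision is constant between two observations, so (i) follows by induction on $j$. This also gives (ii) for $j=i$.

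The closed-loop continuations of $s\in\cL(S/G)$ depend only on $\delta(s)$ and $P(s)$. Hence, by induction on $j>i$, the set $A_{i,j}$ consists of the states $\delta(ss')$ such that $ss'\in\cL(S/G)$, $P(s)=\alpha_i$, $\delta(s)\notin X_S$, $P(ss')=\alpha_j$, and $s'$ ends with an observable event. Trailing unobservable events of $s'$ can always be deleted. So $A_{i,j}\ne\emptyset$ exactly when $\hat X(\alpha_i\mid\alpha_j)$ contains a non-secret state.
\end{proof}

All alibi sets are updated by the same monotone map. Thus two alibi sets that become equal stay equal, and a smaller one becomes empty no later than a larger one.

\section{Solving the Qualitative Problem with Antichains}\label{sec:qual}
\subsection{Bipartite Transition System}
We state the structure of \cite{YLuni} in a form that serves both problems. The \emph{active part} of a decision is
\[
\act(C,\gamma)=\{\sigma\in\gamma:\exists x\in\UR_\gamma(C),\ \delta(x,\sigma)\text{ is defined}\}.
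\]

\begin{mydef}\label{def:bts}
A bipartite transition system (BTS) has a finite set $Q_Y$ of $Y$-states. Each $y\in Q_Y$ carries a set $C(y)\subseteq X$, and the initial state has $C(y_0)=\{x_0\}$. The $Z$-states are the pairs $(y,\gamma)\in Q_Y\times\Gamma$, each declared safe or unsafe. For every $\sigma$ feasible for $(C(y),\gamma)$, the state $(y,\gamma)$ has one successor $y'$, and $C(y')=f_{\gamma,\sigma}(C(y))$. For reachable $y$, the safety and the successors of $(y,\gamma)$ depend on $\gamma$ only through $\act(C(y),\gamma)$.
\end{mydef}

In both BTSs below, the sets stored in a reachable $y$ are subsets of $C(y)$, and $\gamma$ is used only to apply $\UR_\gamma$ and $f_{\gamma,\sigma}$ to subsets of $\UR_\gamma(C(y))$. The last condition is then automatic.

A supervisor is \emph{safe} if its observations and decisions lead only to safe $Z$-states. Let $\Win$ be the largest set of $Y$-states in which every $y$ has a \emph{winning decision}, that is, a $\gamma$ such that $(y,\gamma)$ is safe and has all its successors in $\Win$. If $y_0\in\Win$, let $S^*$ track the $Y$-state and issue a winning decision that maximizes $|\act(C(y),\gamma)|$.

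\begin{mylem}\label{lem:bts}
\begin{enumerate}[(i)]
\item If $y_0\notin\Win$, every supervisor reaches an unsafe $Z$-state on some observation of length less than $|Q_Y|$.
\item If $y_0\in\Win$, then $S^*$ is safe and is maximally permissive among safe supervisors.
\end{enumerate}
Both $\Win$ and $S^*$ are computable in time polynomial in the size of the BTS.
\end{mylem}
\begin{proof}
Compute $\Win$ by repeatedly deleting the states that have no winning decision relative to the remaining set. By induction on $r$, from a state deleted in pass $r$, every supervisor is led to an unsafe $Z$-state by some sequence of fewer than $r$ observations. This proves (i). It also shows that a safe supervisor issues only winning decisions.

The supervisor $S^*$ is safe by construction. Let $S'$ be safe with $\cL(S^*/G)\subseteq\cL(S'/G)$. We claim that after each $\alpha\in P(\cL(S^*/G))$ the two supervisors are at the same $Y$-state and their decisions have the same active part.

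Suppose the $Y$-states agree, as they do for $\alpha=\epsilon$. By Proposition~\ref{pro:alibi}(i), the active part for a supervisor $S$ is $\{\sigma:s\sigma\in\cL(S/G),\ P(s)=\alpha\}$. So the active part for $S'$ contains that for $S^*$. Since $S'(\alpha)$ is winning, the two are equal. Then the successors agree, and the claim follows by induction.

A shortest string $s\sigma\in\cL(S'/G)\setminus\cL(S^*/G)$ would contradict the claim at $\alpha=P(s)$. Hence the two languages are equal.
\end{proof}

\subsection{Supervisor Synthesis}
Take as $Y$-states the pairs $(C,\mathcal A)$, where $\mathcal A$ is an antichain of subsets of $X$, and let $y_0=(\{x_0\},\emptyset)$. For a decision $\gamma$, put $A_\gamma=\UR_\gamma(C)\setminus X_S$. The $Z$-state is unsafe if $\emptyset\in\mathcal A\cup\{A_\gamma\}$. With $f=f_{\gamma,\sigma}$, its successor is
\begin{equation}\label{eq:anti}
\bigl(f(C),\ \min\{f(A):A\in\mathcal A\cup\{A_\gamma\}\}\bigr),
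\end{equation}
where $\min$ keeps the inclusion-minimal sets.

\begin{mythm}\label{thm:qual}
Let $K_n=2^n3^{W_n}=2^{O(2^n/\sqrt n)}$. Problem~\ref{p1} can be solved in time $2^{O(|\Sigma|+2^n/\sqrt n)}$, and the resulting supervisor has at most $K_n$ states. Moreover, infinite-step opacity is enforceable iff $K_n$-step opacity is enforceable.
\end{mythm}
\begin{proof}
By \eqref{eq:alibi} and monotonicity, the $Y$-state after $t$ observations is $(C_t,\min\{A_{i,t}:i<t\})$. By Proposition~\ref{pro:alibi}, the $Z$-state reached by $\alpha$ is unsafe iff $\alpha$ reveals an instant. Hansel \cite{Han} proved that an $n$-element set has at most $3^{W_n}$ antichains of subsets, so $|Q_Y|\le K_n$. Now apply Lemma~\ref{lem:bts}. Its part (i) gives the last assertion, since a delay is at most the length of the observation.
\end{proof}

\section{Quantitative Synthesis for Non-Vanishing Costs}\label{sec:quant}
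To compute costs we must know how many instants share each alibi set, and these numbers are unbounded. For a given budget they can be truncated. The main task is therefore to bound the optimal cost in advance, whenever it is finite.

\subsection{Bounding the Number of Revealed Instants}
In a \emph{parity game} on a finite graph, each move has a positive integer priority. The controller wins an infinite play if the least priority that occurs infinitely often is even. If the controller can win, it can win with a positional strategy \cite{Zie}. For such a strategy, in a game with at most $M$ positions, we have:
\begin{itemize}
\item[$(\ast)$] For odd $\pi$, a stretch of a play with all priorities at least $\pi$ contains at most $M$ moves of priority $\pi$.
\end{itemize}
Otherwise two of these moves would start at the same position, and the environment could repeat the cycle between them forever.

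Put $N=2^n$, $M=(2N)^N$ and $B_n=(M+2)^{2N}=2^{O(n4^n)}$.

\begin{mypro}\label{pro:bound}
Suppose that, for some supervisor and some $B\in\mathbb N$, every observation reveals at most $B$ instants. Then there is a supervisor for which every observation reveals at most $B_n$ instants.
\end{mypro}

The proof uses a game in which the controller may promise that an alibi set will never become empty. A position is a triple $(C,\mathcal P,L)$. Here $C\subseteq X$, $\mathcal P$ is a family of nonempty \emph{protected} subsets of $X$, and $L=(L_1,\dots,L_k)$ is a list of distinct nonempty subsets of $X$. Since $k<N$, there are at most $N\cdot2^N\cdot N^{N-1}=M$ positions. Initially $C=\{x_0\}$, and $\mathcal P$ and $L$ are empty.

In a move, the controller chooses $\gamma\in\Gamma$ and $J\subseteq\{1,\dots,k\}$. We append $L_{k+1}=\UR_\gamma(C)\setminus X_S$. The environment chooses an event $\sigma$ feasible for $(C,\gamma)$, and loses if there is none. With $f=f_{\gamma,\sigma}$, the next position is $(f(C),\mathcal P',L')$, where
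\[
\mathcal P'=\{f(A):A\in\mathcal P\}\cup\{f(L_j):j\in J\}.
\]
The list $L'$ is obtained from $(f(L_j))_{j\le k+1,\,j\notin J}$ by removing empty sets and keeping only the first occurrence of every other set. The controller loses at once if $\emptyset\in\mathcal P'$.

An index $j\le k+1$ is \emph{deleted} if $j\in J$ or its entry is removed in forming $L'$. An undeleted index $i$ \emph{absorbs} if $f(L_i)=f(L_j)$ for some $j>i$ with $j\notin J$. The move is a \emph{leak} if $f(L_j)=\emptyset$ for some $j\notin J$. A leak has priority $1$. The priority of any other move is the least element of
\[
\{2j:j\text{ is deleted}\}\cup\{2i+1:i\text{ absorbs}\}\cup\{2N+2\}.
\]

\begin{myexm}
In Example~\ref{ex:1}, the list after $o_1$ is $(\{1\})$. If the controller protects this entry, it loses to $o_2$. If it never does, each further $o_1$ has priority $3$, and it loses without any leak.
\end{myexm}

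\begin{proof}[Proof of Proposition~\ref{pro:bound}]
Along a play, attach a \emph{group} of instants to each list entry. The entry appended at time $t$ has group $\{t\}$, and groups are united when their entries are merged in $L'$. At time $t$, each instant $i<t$ is in exactly one of three situations:
\begin{itemize}
\item it is in the group of an entry $L_j$, and $A_{i,t}=L_j$;
\item its group has been protected, and $A_{i,t}\in\mathcal P$;
\item its group has been lost in a leak, and $A_{i,t}=\emptyset$.
\end{itemize}

\emph{The controller wins.} Let it follow the given supervisor and protect exactly those entries whose groups have more than $B$ instants. Every protected set is the alibi set of more than $B$ instants, so it never becomes empty. Different leaks lose different revealed instants, so there are at most $B$ leaks.

Suppose the least priority occurring infinitely often is $2i+1$ with $i\ge1$. From some time on, no index up to $i$ is deleted, while $i$ absorbs infinitely often. The group at index $i$ then grows beyond $B$ and is protected. This deletes index $i$, a contradiction.

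\emph{A positional strategy gives the bound.} Fix a positional winning strategy, and consider the supervisor that issues its decisions. By $(\ast)$, each play has at most $M$ leaks. Let $T_i$ be one plus the supremum, over all plays of this strategy and all times, of the total size of the groups of $L_i,\dots,L_k$. The added one accounts for the appended entry. We have $T_N=1$, and we claim that
\begin{equation}\label{eq:rec}
T_i\le(M+2)^2\,T_{i+1}\qquad(1\le i<N).
\end{equation}

Consider a time $t$ at which the list has length at least $i$. Let $t_0$ be least such that the lists at times $t_0,\dots,t$ all have length at least $i$ and no move between them deletes an index up to $i$. Then $t_0\ge1$. There are two cases for the move into time $t_0$. If it starts from a list of length $i-1$, the group at index $i$ at time $t_0$ is a single instant. Otherwise it deletes an index up to $i$, and that group is formed from entries with indices greater than $i$. In both cases its size is at most $T_{i+1}$.

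Between $t_0$ and $t$, the group grows only when $i$ absorbs, and by at most $T_{i+1}$ each time. The at most $M$ leaks cut this period into at most $M+1$ stretches with all priorities at least $2i+1$. By $(\ast)$, index $i$ absorbs at most $M+(M+1)M$ times in total. So the group has at most $(M+1)^2T_{i+1}$ instants at time $t$. Adding the groups with larger indices gives \eqref{eq:rec}.

Hence $T_1\le(M+2)^{2N-2}$. A revealed instant is either the current one or was lost in a leak, and a leak loses at most $T_1$ instants. The number of revealed instants is at most $MT_1+1\le B_n$.
\end{proof}

\subsection{Counting Information-State}
Fix a budget $b\in\mathbb N$ and write $\langle x\rangle=\min\{x,b+1\}$. We define a BTS $\mathcal T_b$ with $Y$-states $(C,D_1,\dots,D_H,\mu,p)$. After $t$ observations, the components are to have the following values:
\begin{itemize}
\item $C=C_t$;
\item $D_k=A_{t-k,t}$ if $k\le t$, and $D_k=\emptyset$ otherwise;
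\item $\mu(A)=\langle|\{i<t-H:A_{i,t}=A\}|\rangle$ for each nonempty $A\subseteq X$;
\item $p=\langle x\rangle$, where $x$ is the total cost of the instants $i<t$ revealed so far.
\end{itemize}
Taking $t=0$ defines the initial state.

Given $\gamma$, put $D_0=\UR_\gamma(C)\setminus X_S$. Let $p_0=c(0)$ if $D_0=\emptyset$, and $p_0=0$ otherwise. The $Z$-state is unsafe if $p+p_0>b$. Let $\bar\mu$ be $\mu$ with the value at $D_H$ increased by one if $D_H\ne\emptyset$. For $f=f_{\gamma,\sigma}$, the \emph{charge} of the move is
\[
\chi=p_0+\sum_{\substack{0\le k<H\\ D_k\ne\emptyset=f(D_k)}}c(k+1)
+c_\infty\sum_{A\ne\emptyset=f(A)}\bar\mu(A),
\]
and the successor is given by
\begin{equation}\label{eq:count}
\begin{gathered}
C'=f(C),\qquad D'_{k+1}=f(D_k)\quad(0\le k<H),\\
\mu'(A')=\Bigl\langle\sum_{f(A)=A'}\bar\mu(A)\Bigr\rangle,\qquad p'=\langle p+\chi\rangle .
\end{gathered}
\end{equation}
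If $c_\infty=0$, the component $\mu$ has no effect and we omit it.

\begin{mypro}\label{pro:budget}
A supervisor $S$ is safe in $\mathcal T_b$ iff $\Cost(S/G)\le b$.
\end{mypro}
\begin{proof}
We check that \eqref{eq:count} preserves the stated values. For $C$, $D_k$ and $\mu$ this follows from \eqref{eq:alibi}. For $p$, use Proposition~\ref{pro:alibi}. The term $p_0$ pays for instant $t$ if its delay is zero. The first sum in $\chi$ pays for each instant $t-k$ with $k<H$ that is first revealed at time $t+1$, with delay $k+1$. The last term pays for the older instants first revealed at that time, whose delays exceed $H$.

Truncation introduces no error, because $\langle x+y\rangle=\langle\langle x\rangle+\langle y\rangle\rangle$ and $c_\infty$ is an integer. Hence the $Z$-state reached by $\alpha$ is unsafe iff $\Cost(\alpha)>b$.
\end{proof}

\subsection{Synthesis of an Optimal Supervisor}
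Define
\[
\bar b=\begin{cases}c(0)B_n&\text{if }c_\infty>0,\\ c(0)(H+1)(N^{H+1}+1)&\text{if }c_\infty=0.\end{cases}
\]
The algorithm finds, by binary search, the least $b\le\bar b$ for which the initial state of $\mathcal T_b$ is in $\Win$. It returns $b$ and the supervisor $S^*$ of $\mathcal T_b$. If there is no such $b$, it reports that every supervisor has infinite cost.

\begin{mythm}\label{thm:quant}
For every non-increasing $c:\mathbb N\to\mathbb N$, this algorithm solves Problem~\ref{p2}, and the supervisor it returns has finitely many states. Its running time is
\[
2^{O(|\Sigma|+nH+2^n\log(c(0)+2)+n8^n)}
\]
times a polynomial in the input length. This is at most doubly exponential in the input length.
\end{mythm}
\begin{proof}
By Lemma~\ref{lem:bts} and Proposition~\ref{pro:budget}, it suffices for correctness to show that a finite optimal cost is at most $\bar b$. Let $S$ have finite cost.

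If $c_\infty>0$, each observation under $S$ reveals at most $\Cost(S/G)$ instants. The supervisor given by Proposition~\ref{pro:bound} then has cost at most $c(0)B_n$.

If $c_\infty=0$, the charge depends only on $(C,D_1,\dots,D_H)$, $\gamma$ and $\sigma$. Consider the game on these at most $N^{H+1}$ tuples, with priority $1$ for moves of positive charge and $2$ for the others. The environment again loses if it has no feasible event. Following $S$ wins this game. By $(\ast)$, a positional winning strategy makes at most $N^{H+1}$ charged moves, each of charge at most $(H+1)c(0)$. The current instant adds at most $c(0)$, so the cost is at most $\bar b$.

For $b\le\bar b$, the number of $Y$-states is at most $N^{H+1}(\bar b+2)^N$ in the first case and $N^{H+1}(\bar b+2)$ in the second. This gives the running time.
\end{proof}

\section{Lower Bounds}\label{sec:lower}
We first show that a plant can simulate a game in which every suffix of the play is checked by a nondeterministic automaton. We then use an automaton with $m+O(1)$ states to check alternating computations on $W_m$ tape cells.

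\subsection{From Suffix Games to Plants}
\begin{mydef}
A suffix game over an alphabet $\Lambda$ consists of an arena and a checker. The arena is a deterministic $\Lambda$-labeled graph with a finite vertex set $V$ and an initial vertex $v_0$. Each vertex belongs to the controller or to the environment, and each controller vertex has an outgoing edge. The checker is a nondeterministic automaton $(Q,\eta)$ over $\Lambda$, with $|\eta(q,a)|\le2$ and start states $q_1,\dots,q_d$.

A word $\xi$ is unreadable if $\eta(q_j,\xi)=\emptyset$ for some $j$. A finite play, viewed as the word along a path from $v_0$, is bad if it has an unreadable suffix.
\end{mydef}

Let $\lambda$ be the number of pairs $(q,a)$ with $|\eta(q,a)|=2$. In the next lemma, $K=\infty$ refers to infinite-step opacity.

\begin{mylem}\label{lem:plant}
From a suffix game one can construct in polynomial time a plant with $|Q|+O(\lambda+|V|(|\Lambda|+d))$ states. Its event set depends only on $\Lambda$ and has one controllable event, and the following hold.
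\begin{enumerate}[(a)]
\item Let $K\in\mathbb N\cup\{\infty\}$. If the controller has a strategy under which no play has an unreadable suffix of length at most $K$, then $K$-step opacity is enforceable.
\item Every supervisor $S$ and every $\ell\ge1$ induce a controller strategy. If this strategy admits a bad play, some observation of $S/G$ reveals at least $\ell$ instants. If $S$ has $k$ states, the strategy needs at most $k$ memory states in addition to the current vertex.
\end{enumerate}
\end{mylem}
\begin{proof}
\emph{Expanding the arena.} Add letters $\ev0,\ev1,\ev{next},\ev{again}$, on which every checker state has a self-loop. In front of each vertex $v$, insert a chain of environment vertices
\[
v^1\xrightarrow{\ev{next}}\cdots\xrightarrow{\ev{next}}v^d\xrightarrow{\ev{next}}v .
\]
We call $v^1,\dots,v^d$ \emph{launch vertices} and give each a self-loop labeled $\ev{again}$. Edges that entered $v$ now enter $v^1$, and the initial vertex is $v_0^1$. Replace each choice of the controller by a binary tree of choices between $\ev0$ and $\ev1$. Each leaf is an environment vertex whose only outgoing edge is the selected original edge. Controller strategies carry over to the expanded arena.

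\emph{The plant.} The observable events are all the letters and two further events, $\ev{close}$ and $\ev{end}$. The unobservable events are $u,u',e$, and only $e$ is controllable. The plant has four kinds of transitions.
\begin{enumerate}
\item On new states $x_0,z,z',g,o,\top$, we have
\begin{gather*}
x_0\xrightarrow{u}z,\qquad x_0\xrightarrow{u'}v_0^1,\\
z\xrightarrow{e}z'\xrightarrow{\ev0}\top,\qquad g\xrightarrow{e}o\xrightarrow{\ev{end}}\top .
\end{gather*}
State $\top$ loops on all observable events, and $z$ loops on all of them except $\ev{end}$.
\item The expanded arena is copied, except that each edge labeled $\ev1$ becomes a path $e\,\ev1$ through a new state. Every vertex has a $\ev{close}$-transition to $o$.
\item The checker is copied. A transition with two targets leads to a new state, from which $u$ and $u'$ lead to the targets. Every $q\in Q$ has a $\ev{close}$-transition to $g$.
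\item For new states $\hat q_1,\dots,\hat q_d$ and every launch vertex $v^j$, we have $v^j\xrightarrow{u}\hat q_j\xrightarrow{u}q_j$.
\end{enumerate}
The non-secret states are $z$, $o$, $\top$, the $\hat q_j$, and the vertices of the expanded arena other than launch vertices. The plant is deterministic and has the stated size.

Before the first $\ev{end}$, every alibi set contains $z$. Afterwards the current estimate is $\{\top\}$ forever. So instants can become revealed only at the first $\ev{end}$.

\emph{Proof of (a).} Call a path of the expanded arena \emph{consistent} if it follows the strategy. Enable $e$ in exactly two situations: after a consistent path at whose end the strategy plays $\ev1$, and after $\beta\,\ev{close}$ with $\beta$ consistent.

Consider an observation up to its first $\ev{end}$. If $\ev0$ was observed at some time when $e$ was enabled, then $\top$ entered all existing alibi sets through $z$, and it belongs to all later ones. Nothing is revealed in this case.

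Otherwise $\ev{end}$ is executed from $o$, so the observation has the form $\beta\,\ev{close}\,\ev{end}$. If $o$ is reached from $g$, then $\beta$ is consistent by the definition of the supervisor. If $o$ is reached from the arena, then $\beta$ is a path on which each $\ev1$ occurs with $e$ enabled and each $\ev0$ with $e$ disabled. By induction on its length, $\beta$ is again consistent.

The run that follows $\beta$ in the arena and continues to $o$ and $\top$ is therefore allowed. It visits a non-secret state at every instant except those spent at launch vertices. At an instant spent at $v^j$, the run may instead enter the non-secret state $\hat q_j$. If the rest of $\beta$ can be read from $q_j$, this run continues through $g$ and $o$ to $\top$, and the instant is not revealed. If it cannot, the rest of $\beta$ has more than $K$ letters by assumption. So no instant is revealed with delay at most $K$.

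\emph{Proof of (b).} Expand each play by taking every $\ev{again}$-loop $\ell-1$ times. At each binary choice, play $\ev1$ iff $S$ enables $e$ after the expanded play so far. This defines a strategy whose memory is the state of $S$.

Let $\beta$ be the expansion of a bad play of this strategy, with a suffix that cannot be read from $q_j$. The run through the arena shows that $\beta\,\ev{close}\,\ev{end}$ is a closed-loop observation. Since $\ev0$ occurs only with $e$ disabled, no run with this observation reaches $\top$ before $\ev{end}$.

Consider the $\ell$ instants spent at the launch vertex $v^j$ that precedes the unreadable suffix. At each of them, the only non-secret states in the current estimate are $z$ and $\hat q_j$. No run from $z$ executes $\ev{end}$, and no run from $\hat q_j$ reads the rest of $\beta$. All $\ell$ instants are revealed.
\end{proof}

\subsection{Checking Computations with a Ring}
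By a \emph{machine} we mean an alternating one-tape Turing machine in the following normal form. The tape has a fixed length, and its first and last cells are flagged. A configuration $\kappa$ is a word of this length, with the control state recorded in the scanned cell. It has two successors $\kappa^0$ and $\kappa^1$, which may be equal. There is one rejecting state, distinct from the initial state. The machine \emph{survives} if the existential player can avoid that state forever.

\begin{mylem}\label{lem:ring}
Fix a machine $\mathcal M$. Given $m\ge2$ and an input $w$ that fits on $W_m$ cells, one can construct a suffix game in time polynomial in $m+|w|$. Its alphabet depends only on $\mathcal M$, and
\[
|Q|=m+O(1),\quad \lambda,d=O(1),\quad |V|=O(|w|+1).
\]
The controller can avoid bad plays iff $\mathcal M$ survives on $w$ with $W_m$ cells.
\end{mylem}
\begin{proof}
\emph{The code.} Let $h=\lfloor m/2\rfloor$. The \emph{weight} of an $m$-bit number is its number of ones. We address the tape cells by the $W_m$ numbers of weight $h$, in increasing order.

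A computation is encoded by a letter $\triangleright$ followed by one \emph{round} per step. The round for a step from $\kappa$ to $\kappa^i$ consists of a letter $\tau_i$ and one \emph{block} for each $a=0,\dots,2^m-1$. A block consists of a \emph{label}, $m$ \emph{digits} and a letter $\#$. A digit is a pair of bits. The first track of the digits spells $a$, and the second spells $a+1\bmod 2^m$, least significant bit first.

The label is $\ev{low}$ if $a$ has weight less than $h$, and $\ev{high}$ if its weight exceeds $h$. Otherwise it is a \emph{cell label}: the pair formed by the \emph{old} symbol of that cell in $\kappa$ and its \emph{new} symbol in $\kappa^i$. A play is \emph{honest} if it follows this encoding.

\emph{The arena.} The arena forces $\triangleright$ and then the syntax of rounds and blocks, but allows any number of digits in a block. A round ends with the first block that has no zero on its first track. The environment chooses $\tau_i$ when the current state of $\mathcal M$ is universal. The controller makes all other choices of code letters. The arena checks that:
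\begin{itemize}
\item in each block, the second track is the increment of the first, ignoring overflow;
\item the very first block has only zeros on its first track;
\item the cell labels of a round with letter $\tau_i$ spell a pair $(\kappa,\kappa^i)$, where in the first round $\kappa$ is the initial configuration on $w$.
\end{itemize}
These are finite-state checks, made at the end of a block or round. Together with the current state of $\mathcal M$, they need $O(|w|+1)$ vertices. If a check fails or the new configuration is rejecting, the code ends with a forced letter $\ev{stop}$.

After each code letter, the environment has a turn. It plays $\ev{pass}$ or $\ev{ask}$, or it performs a \emph{test}, which ends the game.

\emph{The checker.} It consists of a ring of states $r_0,\dots,r_{m-1}$ and a constant number of \emph{probes}. A probe is a deterministic automaton of constant size, and the initial states of the probes are the start states $q_j$. Some probe states are \emph{alarms}. Some transitions on digits \emph{mark} the digit, which means that they have $r_0$ as a second target.

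Every digit rotates the ring, sending $r_i$ to $r_{i+1\bmod m}$. A letter $\ev{rot}$ does the same, and a letter $\ev{swap}$ exchanges $r_0$ and $r_1$. Each probe has a set $F\subseteq\mathbb Z_m$ and a test letter of its own. This letter is undefined at the alarms of that probe and at the states $r_i$ with $i\in F$. All transitions not specified here or below are self-loops.

Suppose a probe has read a suffix of the play and no test has begun. The states reached are then one probe state and $\{r_i:i\in R\}$. Here $R$ is the set of ages modulo $m$ of the marked digits, where the age of a digit is the number of digits played after it. There are two kinds of tests.
\begin{itemize}
\item For a \emph{position test}, $F=\{0\}$, and the environment just plays the test letter. This makes the suffix unreadable iff the probe is at an alarm and $R\subseteq\{0\}$.
\item For a \emph{size test} with threshold $\theta$, the set $F$ has $\theta$ elements. The environment plays any word over $\{\ev{rot},\ev{swap}\}$ and then the test letter. These two letters generate all permutations of the ring. So the suffix can be made unreadable iff the probe is at an alarm and $|R|\le\theta$.
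\end{itemize}
In these cases we say that the test \emph{succeeds}. A play can become bad in no other way.

The probes are listed next. A probe that starts on a code letter of the wrong kind, or whose task is over, enters a sink that is not an alarm. An alarm lasts until the next code letter.
\begin{enumerate}
\item \emph{Stop.} It starts on $\triangleright$, marks nothing, and alarms after $\ev{stop}$. It has a position test.
\item \emph{Long.} It starts on a digit, marks it, and alarms after each later digit of the same block. It has a position test.
\item \emph{Short.} It starts on a label, marks all digits of the block, and alarms after $\#$. Its threshold is $m-1$.
\item \emph{Copy.} It starts on a digit, marks it, and stores its second bit. It alarms after each digit of the next block whose first bit differs from the stored bit. The next block may lie in the next round. It has a position test.
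\item \emph{Weight.} Four probes start on a label, mark digits of its block according to their first bit, and alarm after $\#$:
\[
\begin{array}{c|c|c}
\text{label}&\text{marked bit}&\text{threshold}\\\hline
\ev{high}&1&h\\
\ev{low}&0&m-h\\
\text{cell}&1&h-1\\
\text{cell}&0&m-h-1
\end{array}
\]
\item \emph{Cell.} It starts on a cell label, stores the new symbol, and marks the digits of that block with first bit $1$. It then waits for the first $\ev{ask}$ of the next round. If this directly follows a cell label whose old symbol differs from the stored one, it marks the digits with first bit $1$ of that block too, and alarms after $\#$. In all other cases it enters the sink. Its threshold is $h$.
\end{enumerate}

Suppose all blocks have $m$ digits. Two digits then have the same age modulo $m$ iff they have the same position in their blocks. So when the Cell probe alarms, $|R|$ is the number of positions at which at least one of the two addresses has a one. For two addresses of weight $h$, this gives
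\begin{equation}\label{eq:union}
|R|\le h\iff\text{the two addresses are equal}.
\end{equation}

\emph{Honest plays.} In an honest play, the marked digit of Long has age between $1$ and $m-1$ at each alarm, and Short has $|R|=m$. Copy alarms only at positions other than the marked one. Each Weight probe exceeds its threshold. Cell alarms only for two different cells, so its test fails by \eqref{eq:union}. Only Stop remains, and we obtain:
\begin{itemize}
\item[(H)] If an honest play has an unreadable suffix, then the encoded computation has rejected and the suffix is the whole play.
\end{itemize}
Hence, if $\mathcal M$ survives, the controller avoids bad plays by honestly following a surviving strategy.

\emph{Arbitrary plays.} Let the environment use its turns as follows. If some test can succeed, it performs that test. Otherwise it passes, with one exception. It plays $\ev{ask}$ after the first cell label whose old symbol differs from the new symbol in the block with the same serial number in the preceding round. We claim:
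\begin{itemize}
\item[(E)] However the letters $\tau_i$ are chosen, a maximal play under this policy either becomes bad, or is honest, never rejects, and has only passes in these turns.
\end{itemize}

Suppose the play never becomes bad. By Stop, the letter $\ev{stop}$ does not occur, so the play is infinite and no check of the arena fails. By Long, no block has an $(m+1)$-st digit. By Short, every block then has exactly $m$ digits. By Copy and the checks of the arena, the addresses in every round are $0,\dots,2^m-1$ in order. By Weight, every label is of the correct kind.

If $\ev{ask}$ were played, the Cell test would succeed at the end of that block by \eqref{eq:union}. So it is never played, and each round starts from the configuration produced by the preceding round. This proves (E).

If $\mathcal M$ does not survive, the universal player can force rejection. The environment follows such a strategy as long as the play is honest, and uses the above policy in its turns. By (E), the play becomes bad.
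\end{proof}

\subsection{Time, Memory and Delay}
We use the theorem of Chandra, Kozen and Stockmeyer \cite{CKS}: for at least logarithmic space bounds $s$, alternating space $O(s)$ equals deterministic time $2^{O(s)}$. Our normal form loses nothing. A step counter makes every computation halt, a larger tape alphabet absorbs constant factors in space, and accepting states can be made to idle.

\begin{mythm}\label{thm:lower}
There are $\varepsilon>0$ and a fixed event set, with a single controllable event that is unobservable, such that the following hold for plants over this event set. Let $c$ be any fixed cost function with $c_\infty>0$.
\begin{enumerate}[(i)]
\item It is 2-EXPTIME-complete to decide whether infinite-step opacity is enforceable, and also to decide whether some supervisor has finite cost. Hardness holds even for plants whose optimal cost is $0$ or $\infty$.
\item No deterministic Turing machine decides either question in time $O(2^{\varepsilon2^n/\sqrt n})$.
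\item For every large $n$, there is an $n$-state plant for which infinite-step opacity is enforceable, but not by a supervisor with fewer than $2^{\varepsilon2^n/\sqrt n}$ states.
\item For every large $n$, there is an $n$-state plant for which $K$-step opacity is enforceable for some $K\ge2^{\varepsilon2^n/\sqrt n}$, but infinite-step opacity is not.
\end{enumerate}
\end{mythm}
\begin{proof}
Combining Lemmas~\ref{lem:plant} and~\ref{lem:ring} gives a plant with $m+O(|w|+1)$ states. If $\mathcal M$ survives, Lemma~\ref{lem:plant}(a) gives an enforcing supervisor, which has cost $0$. If it does not, Lemma~\ref{lem:plant}(b) shows that every supervisor has cost at least $c_\infty\ell$ for all $\ell$.

We use one machine for each part and take the union of the four alphabets. In (ii)--(iv) the input $w$ is empty. Thus $n=m+O(1)$ and $W_m=\Theta(2^n/\sqrt n)$, and adding isolated states yields every large $n$.

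(i) Membership follows from Theorems~\ref{thm:qual} and~\ref{thm:quant}. Fix a 2-EXPTIME-complete language. There is a machine that survives on $w$ iff $w$ is in the language, provided it has at least $2^h$ cells, for some $h$ polynomial in $|w|$. Take $m=2h$, so that $W_m\ge2^h$. The reduction runs in polynomial time.

(ii) Fix an enumeration of the deterministic one-tape Turing machines, and let $\nu(m)$ be the exponent of $2$ in $m$. Let $\mathcal D$ be the set of $m\ge2$ such that machine number $\nu(m)$ does not accept $1^m$ within $2^{W_m}$ steps. Any one-tape machine that decides $\mathcal D$ needs more than $2^{W_m}$ steps for each of the infinitely many $m$ for which $\nu(m)$ is its own number.

On the other hand, $\mathcal D$ is decidable in time $2^{O(W_m)}$. The length $W_m$ of a tape determines $m$. So there is a machine that survives on a blank tape of $W_m$ cells iff $m\in\mathcal D$. An algorithm as in (ii), applied to the resulting plants, would decide $\mathcal D$ on one tape in time $m^{O(1)}2^{O(\varepsilon W_m)}$. For small $\varepsilon$ this is a contradiction.

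(iii) Let $\mathcal M$ write a universally chosen bit in each cell and then idle in an existential state. It survives. Let $S$ be an enforcing supervisor with $k$ states. The strategy induced by $S$ and $\ell=1$ admits no bad play. By (E), it plays honestly against the policy described there, and that policy always passes.

The environment can thus produce $2^{W_m}$ different configurations in the first $W_m$ rounds. The next round spells out the configuration. This round is determined by the state of $S$ and the arena vertex at its start. Hence $k|V|\ge2^{W_m}$, where $|V|=O(1)$.

(iv) Let $\mathcal M$ count through all binary words on its tape and then reject, which takes at least $2^{W_m}$ steps. It does not survive, so infinite-step opacity is not enforceable. By (H), every unreadable suffix of an honest play has length greater than $2^{W_m}$. Lemma~\ref{lem:plant}(a) applies with $K=2^{W_m}$.
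\end{proof}

\begin{remark}
The unobservability of the controllable event is essential. If $\Sigma_c\subseteq\Sigma_o$, every string of $G$ whose projection is a closed-loop observation belongs to $\cL(S/G)$. The delayed estimates are then those of the open loop. So opacity is enforceable iff disabling all controllable events enforces it, which is a verification problem in PSPACE \cite{BM}. Part (iv) also contrasts with verification, where $(2^n-2)$-step opacity already implies infinite-step opacity \cite{YLtwo}.
\end{remark}

\section{Conclusion}\label{sec:con}
For a suitable fixed event set, the worst-case synthesis time, supervisor size and critical delay for infinite-step opacity are all $2^{\Theta(2^n/\sqrt n)}$, and the upper bounds hold for every fixed event set. The quantitative problem is solvable for all non-increasing costs with values in $\mathbb N$, and deciding whether its optimum is finite is 2-EXPTIME-complete.

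For the quantitative problem, our bounds match only at the level of the complexity class. With the event set and a non-vanishing cost function fixed, the algorithm takes time $2^{O(n8^n)}$, while the lower bound is $2^{\Omega(2^n/\sqrt n)}$. We leave this gap open.

\end{document}
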